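\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A square-root law in the depth\\ for Cucker--Smale trees with distributed delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how flocking deteriorates with the depth $H$ of the hierarchy in the Cucker--Smale model with hierarchical leadership and distributed delay. The potential is $\psi(r)=K(1+r^2)^{-\beta}$, $0<\beta\le 1/2$, and the initial data are bounded. If every follower has a single leader, the largest distance $\cR$ between an agent and its leader satisfies $\int_0^{\cR}\psi\le C\sqrt H$; known methods give $CH$. At the critical exponent $\beta=1/2$ this is sharp in dimension at least two, as soon as the initial speeds may exceed $K$. The worst flocking time of a tree is then $\exp(\Theta(\sqrt H))$, and a simple chain attains it. For $\beta<1/2$ the law fails, already in the plane, when agents may have many leaders. A flock whose ultimate leader is at rest can then imitate any Lipschitz manoeuvre of a free-will leader, at small speed, over a time $H^{1/(1-2\beta)-o(1)}$, and this exponent is optimal.
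\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, $N$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$ average their velocities with weights that decay with the distance. Shen \cite{Shen} studied the variant in which an agent listens only to some of its superiors.

\begin{Definition}
An \textbf{HL-flock} is given by leader sets $\cL(i)\subset\{1,\dots,i-1\}$, nonempty for $i>1$. Agent $1$ is the \textbf{ultimate leader}. The \textbf{level} of agent $1$ is $0$, and the level of $i>1$ is one plus the largest level in $\cL(i)$. The \textbf{depth} $H$ is the largest level. The flock is a \textbf{tree} if $\#\cL(i)=1$ for all $i>1$, and a \textbf{chain} if $\cL(i)=\{i-1\}$.
\end{Definition}

Pignotti and Reche Vallejo added a pointwise delay \cite{PRV1} and then a distributed delay \cite{PRV2}. We write all these models as
\begin{equation}\label{model}
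\dot x_i=v_i,\qquad
\dot v_i(t)=\sum_{j\in\cL(i)}\int_{[0,\tau]}\psi_{ij}(t-s)\,[v_j(t-s)-v_i(t)]\,\mu(ds),
\end{equation}
where $\tau\ge0$, $\mu$ is any probability measure on $[0,\tau]$, and
\[
\psi_{ij}=\psi(|x_i-x_j|),\qquad \psi(r)=K(1+r^2)^{-\beta},\qquad 0<\beta\le\tfrac12 .
\]
The total mass of the weight in \cite{PRV2} has been absorbed in $K$. We put $b=2\beta$ and $\bar\tau=\int s\,\mu(ds)$. We fix $\rho>0$ and consider continuous initial data with
\begin{equation}\label{data}
|x_i(0)|\le1,\qquad \dot x_i=v_i\quad\text{and}\quad |v_i|\le\rho\quad\text{on }[-\tau,0].
\end{equation}

Since $\int^\infty\psi=\infty$, flocking occurs for every hierarchy and every size of the delay \cite{PRV1,PRV2}. This includes the critical exponent $\beta=1/2$, which \cite{Shen} does not cover. The proofs add one agent at a time, and they do not say how far a deep flock spreads or how long it takes to settle. This is the question addressed here.

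\begin{Definition}
Let $X(t)$ and $V(t)$ be the diameters of the positions and of the velocities. The \textbf{stretch} and the \textbf{flocking time} of a solution are
\[
\cR=\sup_{t\ge0}\ \max_{i,\ j\in\cL(i)}|x_i(t)-x_j(t)|,\qquad
\cT=\inf\Big\{t\ge0:\int_t^\infty V\le1\Big\}.
\]
\end{Definition}

After time $\cT$ no mutual distance changes by more than $1$. Since speeds never exceed $\rho$, we have $\cR\le\sup X\le3+2\rho\cT$.

The closest quantitative result is due to Cotil \cite[Theorem 3.7]{Cotil}. Without delay, flocking occurs if $HV(0)<(r-X(0))\psi(r)$ for some $r$. This linear cost of the depth survives the delay (Proposition \ref{linear}) and gives $\int_0^\cR\psi\le CH$. At $\beta=1/2$ it leaves room for a flocking time $e^{CH}$. Other sufficient conditions are known for random hierarchies \cite{DM} and for digraphs with delay \cite{DHK,CCP}. In the control of vehicle platoons, the growth of disturbances along a chain is called string instability \cite{SH}. Sharp worst-case convergence times were found by Chazelle \cite{Cha} for a different model, with undirected links of finite range.

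We prove the following results, for every $\tau$ and $\mu$.
\begin{itemize}
\item Every tree obeys the square-root law $\int_0^\cR\psi\le C\sqrt H$ (Theorem \ref{upper}).
\item For $\beta=1/2$, $d\ge2$ and $\rho>K$, a chain attains this bound. The worst stretch and flocking time of trees then lie between $e^{c\sqrt H}$ and $e^{C\sqrt H}$ (Theorem \ref{lower}). On the line, without delay, they are $O(1)$ and $O(H)$.
\item For $\beta<1/2$ the law fails for general hierarchies in the plane. An autonomous flock can imitate a slow free-will leader, and the worst stretch and flocking time are $H^{1/(1-2\beta)+o(1)}$ in each fixed dimension $d\ge2$ (Theorem \ref{imitate}). This is a higher power of $H$ than any tree can reach.
\end{itemize}

Section \ref{s2} collects some elementary estimates. The square-root law is proved in Section \ref{s3} and its optimality in Section \ref{s4}. Section \ref{s5} treats agents with several leaders. In Sections \ref{s2}--\ref{s4}, the constants $c,C>0$ depend only on $K,\beta,\tau,\mu,\rho$.

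\section{Preliminary estimates}\label{s2}

By variation of constants, $v_i(t)$ is an average of $v_i(t_0)$ and of the velocities of the leaders of $i$ on $[t_0-\tau,t]$. Induction on $i$ gives the following maximum principle (cf. \cite{Shen,PRV2}). It also holds when the links carry positive weights.

\begin{Proposition}\label{max}
Let $\Omega$ be closed and convex and let $\mathcal A$ be a set of agents. Suppose that their velocities lie in $\Omega$ on $[t_0-\tau,t_0]$, and that those of their leaders outside $\mathcal A$ lie in $\Omega$ on $[t_0-\tau,t_1]$. Then the velocities of $\mathcal A$ stay in $\Omega$ up to time $t_1$.
\end{Proposition}

The next estimate combines the linear dependence on $H$ found in \cite{Cotil} with the argument of Ha and Liu \cite{HL}.

\begin{Proposition}\label{linear}
Suppose that $|v_i-v_1(0)|\le\sigma$ for all $i$ and $X\le X_0$ on $[t_0-\tau,t_0]$. Let $q=2e^{K\tau/2}$.

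{\rm(a)} If $\alpha>0$ is nonincreasing and $\psi_{ij}(t-s)\ge\alpha(t)$ for all links, all $t\ge t_0$ and all $s\in[0,\tau]$, then
\[
V(t)\le2\sigma\min\Big\{1,\ q^H\exp\Big(-\frac12\int_{t_0}^t\alpha\Big)\Big\},\qquad t\ge t_0.
\]

{\rm(b)} For all $t\ge t_0$ we have $\int_{X_0}^{X(t)}\psi\le4\sigma(H\log q+1)$.
\end{Proposition}

\begin{proof}
We may assume $v_1(0)=0$. Let $E_h(t)=\sigma q^h\exp(-\frac12\int_{t_0}^{\max(t,t_0)}\alpha)$. Since $\alpha\le K$, we have $E_{h-1}(t-s)\le E_h(t)/2$. Suppose that the agents of level less than $h$ have speed at most $E_{h-1}$, and let $i$ have level $h$. Whenever $|v_i|\ge E_h$, we get $\frac d{dt}|v_i|\le-\alpha E_h/2=\dot E_h$. Hence $|v_i|\le E_h$, and (a) follows by induction and Proposition \ref{max}.

For (b), apply (a) with $\alpha=\psi(\bar X)$, where $\bar X(t)=X_0+\int_{t_0}^tV\ge X(t)$. Then
\[
\int_{X_0}^{\bar X(\infty)}\psi=\int_{t_0}^\infty V\alpha\le2\sigma\int_0^\infty\min\{1,q^He^{-z/2}\}\,dz.\qedhere
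\]
\end{proof}

By (a), a lower bound $\alpha(t)=c(1+t)^{-\gamma}$ with $\gamma<1$ gives $\cT\le CH^{1/(1-\gamma)}$. A constant lower bound $\alpha$ gives $\cT\le C(H+|\log\alpha|)/\alpha$. Distances grow at most linearly, so every HL-flock satisfies
\begin{equation}\label{general}
\cR,\cT\le CH^{1/(1-2\beta)}\quad(\beta<\tfrac12),\qquad\qquad \cR,\cT\le e^{CH}\quad(\beta=\tfrac12).
\end{equation}

We shall often consider a single link, that is, an equation
\begin{equation}\label{link}
\dot v(t)=\int\phi(t-s)[u(t-s)-v(t)]\,\mu(ds).
\end{equation}

\begin{Lemma}\label{parts}
Let \eqref{link} hold on $[t_1,t_2]$. Suppose that on $[t_1-\tau,t_2]$ we have $|u|,|v|\le\sigma$ and $0<\phi\le2K$, and that $1/\phi$ is $\Lambda$-Lipschitz there. Then
\[
\Big|\int_{t_1}^{t_2}(u-v)\Big|\le C\sigma\Big(1+\frac1{\phi(t_1)}+\Lambda(t_2-t_1)\Big).
\]
\end{Lemma}

\begin{proof}
Since $|\phi(t-s)/\phi(t)-1|\le2K\tau\Lambda$, we have
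\[
\frac d{dt}\frac v\phi=\int u(t-s)\mu(ds)-v+O(\sigma\Lambda).
\]
Integrate, and note that a shift by $s$ changes the integral of $u$ by at most $2\sigma\tau$.
\end{proof}

\section{Flocking estimates for trees}\label{s3}

The main step is to show that, at the critical exponent, one link amplifies a suitable integral of the velocity by a factor close to $1$. The proof uses a storage function in the sense of \cite{Wil}. In this section we subtract $v_1(0)$ from all velocities, so that $v_1=0$ for $t\ge0$ and $|v_i|\le2\rho$.

\begin{Lemma}\label{gain}
Let $\beta=1/2$ and $\cL(i)=\{j\}$. There are constants $\lambda_0\ge1$ and $C$ such that, for $\lambda\ge\lambda_0$ and $\eta(v)=e^{\lambda|v|^2}-1$,
\[
\int_0^\infty\eta(v_i)\,dt\le\Big(1+\frac C\lambda\Big)\int_0^\infty\eta(v_j)\,dt+e^{C\lambda}.
\]
\end{Lemma}

\begin{proof}
The functions $u=v_j$, $v=v_i$, $\phi=\psi_{ij}$ satisfy \eqref{link}. Put
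\[
a(t)=\int\phi(t-s)\mu(ds),\qquad p_s(t)=\frac{\phi(t-s)}{a(t)},\qquad w_s(t)=u(t-s)-v(t).
\]
From $|\psi'|\le\psi^2/K\le\psi$ we get $|\dot\phi|\le\phi^2|u-v|/K\le\phi|u-v|$. In particular $p_*\le p_s\le1/p_*$ for a constant $p_*\in(0,\frac12]$. We write $\eta=\eta(v(t))$, $E=\eta+1$, $G(z)=e^z-1-z$, and
\[
Z_s=\lambda\big(|u(t-s)|^2-|v(t)|^2\big),\qquad Q=\int|w_s|^2d\mu,\qquad \Delta=E\int G(Z_s)\,d\mu+\lambda EQ.
\]
For $t\ge\tau$, let $Q^*$ and $\Delta^*$ be the integrals of $Q$ and $\Delta$ over $[t-\tau,t]$.

\step{Step 1: dissipation.} We have $\dot\eta=aE\int p_s(Z_s-\lambda|w_s|^2)\,d\mu$. For $y\ge-1$,
\[
\sup_z\,(yz-G(z))=(1+y)\log(1+y)-y\le y^2 .
\]
With $y=(p_s-1)/(1-p_*)$ this gives $p_sZ_s\le e^{Z_s}-1-p_*G(Z_s)+2(p_s-1)^2$. Since $E(e^{Z_s}-1)=\eta(u(t-s))-\eta$, we obtain
\begin{equation}\label{diss}
\frac{\dot\eta}a\le\int\eta(u(t-s))\,d\mu-\eta-p_*\Delta+2E\int(p_s-1)^2d\mu .
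\end{equation}

\step{Step 2: variation of the weights.} Let $t\ge\tau$. Since $|\dot v|\le K\sqrt Q$, the oscillation of $v$ on $[t-\tau,t]$ is at most $C\sqrt{Q^*}$. Hence, for $s\le\sigma\le\tau$,
\[
|(u-v)(t-\sigma)|\le|w_s(t-\sigma+s)|+C\sqrt{Q^*},\qquad t-\sigma+s\in[t-\tau,t].
\]
The choice $\sigma=s$ gives $|\frac d{dt}a^{-1}|\le C\sqrt Q+C\sqrt{Q^*}$. As $\int p_s\,d\mu=1$, we also have
\[
\int(p_s-1)^2d\mu=\iint_{s<s'}(p_s-p_{s'})^2d\mu\,d\mu\le C\int\mu(ds)\int_s^\tau|(u-v)(t-\sigma)|^2d\sigma\le CQ^*.
\]
Finally, $C\eta\sqrt Q\le\frac{p_*}2\lambda EQ+C'\eta/\lambda$. Therefore \eqref{diss} yields
\begin{equation}\label{storage}
\frac d{dt}\frac\eta a\le\int\eta(u(t-s))\,d\mu-\Big(1-\frac C\lambda\Big)\eta-\frac{p_*}2\Delta+C_0\big(\eta\sqrt{Q^*}+EQ^*\big).
\end{equation}

\step{Step 3: the memory terms.} We claim that for each $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{memory}
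\eta\sqrt{Q^*}+EQ^*\le\epsilon\Delta^*+C_\epsilon\,\eta/\lambda\qquad\text{for }\lambda\ge C_\epsilon .
\end{equation}
The left side is at most $CE$, so we may assume $\Delta^*(t)\le CE(t)/\epsilon$. By Jensen's inequality and $e^{z_+}\le2+2G(z)$,
\[
\frac d{dt}\log E\le K\int(Z_s)_+\,d\mu\le K\log(2+2\Delta/E).
\]
Thus $z(t')=\log(E(t)/E(t'))$ satisfies $z(t)=0$ and $-\dot z\le K(1+z_++\Delta(t')/E(t))$. Gronwall's lemma, used backward in time, bounds $z$ on $[t-\tau,t]$ by a constant that depends on $\epsilon$ but not on $\lambda$. Since $\lambda EQ\le\Delta$, it follows that $\lambda E(t)Q^*(t)\le C'_\epsilon\Delta^*(t)$. Together with $\eta\sqrt{Q^*}\le\sqrt\eta\sqrt{EQ^*}$ and Young's inequality, this proves \eqref{memory}.

Now fix $\epsilon$ with $C_0\epsilon\tau\le p_*/2$ and integrate \eqref{storage} over $[\tau,T]$. We have $\int_\tau^T\Delta^*\le\tau\int_0^T\Delta$, so the dissipation absorbs the term $\Delta^*$, up to a contribution from $[0,\tau]$. This contribution, the value $\eta(\tau)/a(\tau)$, and the integrals of $\eta(u)$ and $\eta(v)$ over $[-\tau,\tau]$ are all at most $e^{C\lambda}$. Letting $T\to\infty$ ends the proof.
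\end{proof}

\begin{Theorem}\label{upper}
Let $0<\beta\le1/2$ and $d\ge1$. For a tree of depth $H\ge1$, every solution of \eqref{model}--\eqref{data} satisfies
\[
\int_0^\cR\psi(r)\,dr\le C\sqrt H,\qquad\qquad
\cT\le\begin{cases}CH^{(1-\beta)/(1-2\beta)}&\text{if }\beta<1/2,\\ e^{C\sqrt H}&\text{if }\beta=1/2.\end{cases}
\]
\end{Theorem}

\begin{proof}
Let $\beta=1/2$. An agent and its direct and indirect leaders form a chain, which evolves independently of the other agents. Apply Lemma \ref{gain} along this chain with $\lambda=\lambda_0+\sqrt H$. Since $\eta(v_1)=0$ and $|v|^2\le\eta(v)$, summation over the chain gives
\[
\sum_j\int_0^\infty|v_j|^2dt\le H^2(1+C/\lambda)^He^{C\lambda}\le e^{C\sqrt H}.
\]
The velocities are $C$-Lipschitz for $t\ge0$. So an interval of length $\tau+1$ on which some speed exceeds $1/H$ contributes at least $cH^{-3}$ to this sum. Hence there is $t_0\le e^{C\sqrt H}$ such that all speeds in the chain are at most $1/H$ on $[t_0-\tau,t_0]$. By Proposition \ref{linear}(b) with $\sigma=1/H$, the diameter of the chain never exceeds $C(1+t_0)$. Thus $\cR\le e^{C\sqrt H}$. The bound on $\cT$ follows from Proposition \ref{linear}(a) with constant $\alpha$.

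Let $\beta<1/2$. Suppose that a link first reaches a large length $R$ at time $t_2$, and let $t_1<t_2$ be the last time at which its length was $R/2$. Lemma \ref{parts} applies with $\Lambda=CR^{b-1}$ and gives $R\le C(R^b+t_2R^{b-1})$. So at time $t$ all links have length at most $C(1+t)^{1/(2-b)}$. Proposition \ref{linear}(a), with $\gamma=b/(2-b)$, gives $\cT\le CH^{(2-b)/(2-2b)}$. Finally $\cR\le C(1+\cT)^{1/(2-b)}+1\le CH^{1/(2-2b)}$, which is the first assertion.
\end{proof}

\section{Optimality at the critical exponent}\label{s4}

\begin{Theorem}\label{lower}
Let $\beta=1/2$, $d\ge2$ and $\rho>K$. For every large $H$, the chain of depth $H$ has a solution of \eqref{model}--\eqref{data}, with all agents at the origin at time $0$, such that $\cR,\cT\ge e^{c\sqrt H}$.
\end{Theorem}

\begin{proof}
We work in a plane, identified with $\mathbb C$, and label the agents by their levels $h=0,\dots,H$. Let $\theta=H^{-1/2}$, $\omega=e^{-i\theta}$ and $\vartheta=|\omega-1|$. The data are
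\[
v_h(s)=\rho e^{ih\theta},\qquad x_h(s)=s\rho e^{ih\theta},\qquad s\in[-\tau,0].
\]
In a chain indexed by $\mathbb Z$, these data give the spiral wave $v_h=e^{ih\theta}U$, $x_{h-1}-x_h=e^{ih\theta}Y$, where
\[
\dot Y=(\omega-1)U,\qquad \dot U=\int\phi(t-s)[\omega U(t-s)-U(t)]\,d\mu,\qquad\phi=\psi(|Y|).
\]
We first study this wave. Clearly $|U|\le\rho$. Define $a$ and $p_s$ as in Lemma \ref{gain}, and put
\[
Z=\frac{\dot U}a,\qquad\kappa(t)=\int_0^ta,\qquad\Gamma=Y\cdot\frac{(\omega-1)U}\vartheta\le\rho|Y|,\qquad 4\gamma=\rho^2-K\rho>0,
\]
where the dot is the real scalar product.

\step{Step 1: the initial phase.} We have $|Z(0)|=\vartheta\rho$ and
\[
\dot Z=\omega\int p_s\dot U(t-s)\,d\mu-aZ+\omega\int\dot p_s\,[U(t-s)-U(t)]\,d\mu .
\]
Since $\log\phi$ is $C\theta$-Lipschitz, $m(t)=\sup_{[0,t]}|Z|$ satisfies $\dot m\le C\theta m$. Hence $|Z|\le\theta\rho e^{C\theta t}$. So $Y$ and $U$ are uniformly Lipschitz in the slow time $\sigma=\theta t$ on any fixed interval $[0,\sigma_0]$.

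Write $\omega U(t-s)-U(t)=(\omega-1)U(t-s)-\int_{t-s}^t\dot U$ and let $\theta\to0$, taking weak limits of the derivatives. We find that $(Y,U)$ converges uniformly to the solution of
\[
Y'=-iU,\qquad\big(1+\bar\tau\psi(|Y|)\big)U'=-i\psi(|Y|)U,\qquad Y(0)=0,\quad U(0)=\rho .
\]
For this solution $|U|=\rho$ and $\Gamma'\ge\rho^2-|Y||U'|\ge4\gamma$. Set $t_1=\sigma_0/\theta$. For small $\theta$ we conclude that $\Gamma>\gamma\sigma_0$ on $[t_1/2,t_1]$.

\step{Step 2: sustained growth.} As long as $\Gamma$ stays above $\gamma\sigma_0$, we have $a\le C/\sigma_0$, and so
\[
|Z(t)|\le\vartheta\rho+\frac C{\sigma_0}\sup_{[t-\tau,t]}|Z|.
\]
Iterating over the long interval $[t_1/2,t_1]$, we get $|Z|\le(1+C/\sigma_0)\vartheta\rho$ for $t\ge t_1$. Also $|Y|a\le K(1+C\theta)$. We fix $\sigma_0$ so large that $|Y||\dot U|\le(K\rho+\gamma)\vartheta$ for $t\ge t_1$ and small $\theta$.

In particular $|\dot U|\le C\theta$ from time $0$ on. The identity
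\[
\frac d{dt}|U|^2=\int\phi(t-s)\big[|U(t-s)|^2-|U(t)|^2-|\omega U(t-s)-U(t)|^2\big]d\mu,
\]
applied to the running minimum of $|U|^2$, gives $|U|^2\ge\rho^2-C\theta^2\kappa$. Therefore, for a small $c_1>0$,
\[
\dot\Gamma\ge\vartheta|U|^2-|Y||\dot U|\ge\gamma\theta\qquad\text{for }t\ge t_1,\text{ while }\kappa\le c_1H .
\]
In this range $\Gamma$ does stay above $\gamma\sigma_0$, and $|Y|\ge\gamma\theta t/\rho$. It follows that $\kappa(t)\le C\sqrt H\log(2+t)$. So for each $c_2\in(0,c_1]$ there is $c_3>0$ such that $t_2=e^{c_3\sqrt H}$ satisfies
\begin{equation}\label{t2}
\kappa(t_2)\le c_2H,\qquad|Y(t_2)|\ge\gamma\theta t_2/\rho .
\end{equation}

\step{Step 3: the finite chain.} We use a propagation bound of Lieb--Robinson type \cite{LR}, with $\kappa$ as the clock. Write $\langle Y\rangle=(1+|Y|^2)^{1/2}$ and, for the true solution,
\[
e_h(t)=\sup_{[0,t]}|v_h-e^{ih\theta}U|\le2\rho,\qquad d_h(t)=\sup_{[0,t]}\frac{|x_{h-1}-x_h-e^{ih\theta}Y|}{\langle Y\rangle}.
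\]
While $d_h\le1/2$, the rate of link $h$ differs from $\phi$ by at most $2d_h\phi$. The quantities $\phi(t-s)$, $a(t)$ and $1/\langle Y(t)\rangle$ are comparable. Subtracting the equations, we obtain for $h\ge1$
\[
e_h+d_h\le C_1\int_0^t(e_{h-1}+e_h+d_h)\,d\kappa .
\]
We claim that $e_h\le2\rho e^{B\kappa-h}$ for a large constant $B$. This is clear for $h=0$. If it holds for $h-1$, Gronwall's lemma and continuity give
\[
e_h+d_h\le\frac{2e\rho C_1}{B-C_1}\,e^{B\kappa-h}\le\min\{2\rho,\tfrac14\}\,e^{B\kappa-h}\qquad\text{while }B\kappa\le h .
\]
For $B\kappa>h$ the claim is trivial. Taking $c_2\le1/B$ in \eqref{t2}, we get $d_H(t_2)\le1/4$. Thus the last link has length at least $c\theta t_2$ at time $t_2$. The bound on $\cT$ follows from $\cR\le3+2\rho\cT$.
\end{proof}

\begin{Remark}{\rm
If $d=1$ and $\tau=0$, the quantity $v_i-\int_0^{x_j-x_i}\psi(|r|)\,dr$ is conserved on each link of a tree. Hence $\cR\le C$ and $\cT\le CH$. In the plane, a closed loop of the velocity can stretch a link. The condition $\rho>K$ is the analogue of a threshold in bicycle kinematics \cite{LT}, where the front wheel describes a circle whose radius exceeds the length of the frame.
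}\end{Remark}

\section{The case of several leaders}\label{s5}

In \cite{Shen,PRV1,PRV2} a free-will leader is an agent whose motion is prescribed from outside. We now show that the autonomous system \eqref{model} can produce such an agent.

\begin{Theorem}\label{imitate}
Let $0<\beta<1/2$ and $\delta>0$, and let $g:\R\to\R^2$ be Lipschitz and supported in $[1,2]$. For every large $H$ there are numbers $T\ge H^{1/(1-2\beta)-\delta}$ and $\nu\ge H^{-\delta}$, with $\nu\to0$, and a planar HL-flock of depth at most $H$ with the following properties. The ultimate leader is at rest, all agents start from the origin with speed $O(\nu)$, and some agent $i$ satisfies
\[
\sup_{t\ge0}\big|\nu^{-1}v_i(t)-g(t/T)\big|\longrightarrow0\qquad\text{as }H\to\infty .
\]
Moreover $\cR\ge H^{1/(1-2\beta)-\delta}$. Consequently, for each $d\ge2$ and $\rho>0$, the suprema of $\cR$ and $\cT$ over HL-flocks of depth at most $H$ and data \eqref{data} are $H^{1/(1-2\beta)+o(1)}$.
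\end{Theorem}

The idea is that a line of long links is slow, and so it can store a velocity signal for a long time. Agents with prescribed motion are used to stretch such a line and to load a signal into it. They are then moved away. The end of the line is a new agent with prescribed motion, on a longer time scale, and the construction is repeated.

\step{Weights and scales.} We allow positive integer weights $A_{ij}$ on the links. To remove them, replace each agent by many copies with the same data, and let each copy of $i$ follow $A_{ij}$ copies of $j$. The copies of the ultimate leader follow the original. This preserves the trajectories and adds at most $1$ to the depth. All data have the form $v_i(s)=v_i^0$, $x_i(s)=sv_i^0$, with $v_1^0=0$.

Let $n$ be a large integer. We multiply positions and velocities by $n$, so that the potential becomes $\psi_n(r)=\psi(r/n)$. It satisfies
\[
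\Big|\Big(\frac1{\psi_n}\Big)'\Big|\le\frac Cn,\qquad|(\log\psi_n)'|\le\frac C{n+r},\qquad1-\frac{n^2}{r^2}\le\frac{\psi_n(r)}{K(n/r)^b}\le1 .
\]
We set
\[
k=n^{b/4},\qquad\eps=k^{-b/2},\qquad A=\lceil\eps^{-(1-b)/2}\rceil,\qquad T_P=n^{3/2}A^{P/2}\quad(P=0,1,\dots).
\]
Note that $\eps^{-2}\le k\le n^{1/4}$. Below, $T$ is one of the $T_P$ with $P$ fixed, and $\ell=T/k$. The symbols $O,o,\asymp$ refer to $n\to\infty$, uniformly in time, in the agents and in the commands. We have $1/\ell=o(\psi_n(T))$. For an interval $I$, let $\chi_I(t)=\min\{1,\operatorname{dist}(t,\R\setminus I)/\ell\}$.

\step{Fast agents.} We make an agent \emph{fast} by multiplying all its weights by a common integer, so large that its total rate is at least $n$ on the time interval considered. By variation of constants on $[t-1,t]$, its velocity is
\begin{equation}\label{fast}
v(t)=\sum_j\tilde p_j\hat v_j+O(e^{-n}),\qquad\tilde p_j=p_j\Big(1+O\Big(\frac1{n+\varrho}\Big)\Big),\qquad\sum_j\tilde p_j=1 .
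\end{equation}
Here $\hat v_j$ is an average of the velocity of leader $j$ over $[t-\tau-1,t]$. The probability vector $p$ is proportional to the weighted rates at time $t$, and $\varrho$ is the distance to the nearest leader. A hat will always denote an average over a past window of length $O(1)$.

\step{Devices.} Fix constants $r,\Lambda$ and a compact interval. A \emph{command} at scale $T$ is a function $g$ supported in that interval, with $|g|\le r$ and Lipschitz constant at most $\Lambda k/T$. The commands form a compact convex set $\mathcal G$. Mollifying at width $\eps\ell$ gives a function $\tilde g$ with
\begin{equation}\label{moll}
\tilde g=g+O(\eps),\qquad\tilde g'=O(k/T),\qquad\tilde g''=O\big(k^2/(\eps T^2)\big).
\end{equation}
A \emph{device} is a weighted HL-flock with a distinguished agent, the \emph{output}, together with a compact convex set $\mathcal P$ of initial velocities of size $O(1)$ and a continuous map $\Theta:\mathcal P\times\mathcal G\to\mathcal P$. An element $\pi\in\mathcal P$ is \emph{tuned} to $g$ if $\Theta(\pi,g)=\pi$. Such an element exists for every $g$, by Brouwer's theorem.

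Each of the next two statements asserts that for all $r,\Lambda$ and all large $n$ there is a device whose output velocity $v$ has the stated properties whenever the data are tuned to $g$.
\begin{itemize}
\item[$(\mathrm P_T)$] The commands are $\R^2$-valued and supported in $[T,2T]$. We have $v=g+O(\eps)$ on $[-\tau,\infty)$, and
\begin{equation}\label{osc}
|v(t)-v(t')|=o(\psi_n(T))\qquad\text{for }t,t'\in[T,2T],\ |t-t'|\le1 .
\end{equation}
\item[$(\mathrm L_T)$] The commands are scalar and supported in $[T/2,3T]$, and the output stays on the horizontal axis. We have $v=g+O(\eps)$ on $[-\tau,\infty)$, and $\dot v=o(\eps^{1-b}\psi_n(T))$ on $[T/4,4T]$.
\end{itemize}

\step{Feedback.} A new device will consist of copies of old devices, sharing the ultimate leader, and of new agents. These start at rest and are led only by new agents, old outputs and the ultimate leader. Each copy receives a raw command, depending continuously on the new command and on the positions of the old outputs and the new agents. The new set $\mathcal P$ is the product of the old ones. The new $\Theta$ applies each old $\Theta$ to the $L^2$-projection of the corresponding raw command on $\mathcal G$. It is continuous, since $\mathcal G$ is compact.

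For tuned data, every copy is tuned to some element of $\mathcal G$. By Proposition \ref{max}, the old outputs and the new agents then have speed at most $r+1$. Our raw commands will have the right support and will be bounded by $r$. Under this speed bound their Lipschitz constants will be at most $C(r)k/T$. With $\Lambda=C(r)$ the projection is therefore inactive. In short, \emph{we may give commands in feedback form}.

\begin{Lemma}\label{base}
$(\mathrm P_{T_0})$ holds with depth $O(T_0)$.
\end{Lemma}

\begin{proof}
Let $T=T_0$, $\zeta=\bar\tau+1/K$, $M=\lceil4T/\zeta\rceil$ and $u_h(t)=\tilde g(t+(M-h)\zeta)$. Take the chain $0,\dots,M$ with output $M$, and let $\Theta$ assign the velocities $v_h^0=u_h(0)$.

Up to time $4T$, Lemma \ref{parts} bounds all links by $O(T/n)=O(\sqrt n)$. Their rates are thus $K+O(1/n)$. Since $K(\zeta-\bar\tau)=1$, Taylor's formula and \eqref{moll} show that the $u_h$ solve the velocity equations with these rates, up to a residual $O(k/(nT))$. The errors $e_h=\sup_{t\le4T}|v_h-u_h|$ therefore satisfy $e_0=0$ and
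\[
e_h\le\max\{e_{h-1},Ck/T\}+Ck/(nT).
\]
So $e_h=O(k/n)$, which is $o(\eps)$ and $o(\psi_n(T))$. After time $3T$ all speeds are $O(k/n)$, by Proposition \ref{max}.
\end{proof}

\begin{Lemma}\label{mix}
$(\mathrm L_T)$ implies $(\mathrm P_T)$, with one more level.
\end{Lemma}

\begin{proof}
Rotate four devices from $(\mathrm L_T)$ so that their outputs $z_l$ move in the directions $u_l\in\{\pm e_1,\pm e_2\}$. The new output $x$ is a fast agent that follows them with equal weights. Let $\sigma=C_1\eps$ and $B=\sigma+4|g|$. The commands are
\[
\gamma_l=\chi_{[T/2,3T]}\,\big(B+\tfrac12g\cdot u_l\big)\Big(1+\chi_{[3T/4,3T]}\Big(\frac1{\max\{p_l^\circ,p_*\}}-1\Big)\Big).
\]
Here $p^\circ$ is the vector $p$ of \eqref{fast}, computed with distances below $\eps T$ replaced by $\eps T$. The constant $p_*>0$ will depend only on $b$. For large $n$, the bounds on the size and Lipschitz constant of $\gamma_l$ do not depend on $C_1$. So we can fix the four devices first, and then take $C_1$ so large that their errors are a small fraction of $\sigma$, at most $\sigma/10$.

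Let $y_l=(z_l-x)\cdot u_l$. Until time $3T/4$ all distances are at most $2\sigma T$, and so
\[
1-\tilde p_l\ge c\,\psi_n(\sigma T)/\psi_n(|y_l|)\ge c'\sigma^{-b}\psi_n(T).
\]
On $[T/2+2\ell,3T/4]$ the velocity of $z_l$ along $u_l$ is at least $0.9\sigma$, and that of the other three leaders is at most $0$. By \eqref{fast} and the bound on the accelerations, $\dot y_l\ge\sigma(1-\tilde p_l)/2$. Thus $\psi_n(|y_l|)\dot y_l\ge c\sigma\psi_n(\sigma T)$. At the start $|y_l|$ is a small fraction of $\sigma T$. Integration gives $y_l(3T/4)\ge c\sigma T$, with $c$ depending only on $b$. We may assume $c\sigma\ge2\eps$.

The interval $[3T/4,3T/4+2\ell]$ changes the positions by $o(\eps T)$. Afterwards, up to time $5T/2$ and as long as $y_l>\eps T$ and $p_l>p_*$, we have $\sum p_l\gamma_lu_l=g$. Then \eqref{fast} gives $|v_x-g|\le\sigma/5$, and hence $\dot y_l\ge B/2$. So $y_l\ge cR$, where $R(t)=\sigma T+\int_{3T/4}^tB$.

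Let $Z=\max|z_l|$. Since all $y_l$ are positive, $|x|\le2Z$. Therefore $1/p_l\le C(Z/R)^b$ and $\dot Z\le C(Z/R)^b\dot R$. As $b<1$, we get $Z\le CR$ and $p_l\ge c$, with constants depending only on $b$. Choosing $p_*<c$ closes the argument.

Thus $v_x=g+O(\eps)$ on $[T,5T/2]$. Outside $[T,2T]$ all commands are $O(\eps)$, and Proposition \ref{max} covers the remaining times. Finally, \eqref{osc} follows from \eqref{fast}, because $\varrho\ge\ell$ and the $p_l$ are $O(1/\ell)$-Lipschitz.
\end{proof}

The next lemma lets six leaders hold their formation near an agent without changing the mean velocity that the agent sees. It is a geometric phase effect, as in swimming at low Reynolds number \cite{SW}. We call the second coordinate $x^{(2)}$ of a point its \emph{height}. For $y,w\in(\R^2)^6$, let $F_yw=\sum_l|y_l|^{-b}w_l$.

\begin{Lemma}\label{wheel}
There are a torus $\mathbb T\subset(\R^2)^6$, a number $\kappa>0$, a smooth vector field $W$ with compact support in $\{y:y_l^{(2)}>1\ \forall l\}$, and a smooth path $Y:[0,1]\to(\R^2)^6$ such that:

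{\rm(a)} $F_yW(y)=0$. If $\operatorname{dist}(y,\mathbb T)\le2\kappa$, then all heights in $y$ exceed $1$ and $W(y)\cdot\xi=-|\xi|^2$, where $\xi$ is $y$ minus its nearest point in $\mathbb T$.

{\rm(b)} $Y_l(s)=ls\,e_2$ for $s\le1/4$, all heights are nondecreasing, $Y(1)\in\mathbb T$, and $F_{Y(s)}Y'(s)$ is vertical for $s>0$.
\end{Lemma}

\begin{proof}
Let $\mathbb T$ consist of two equilateral triangles of small circumradius $r_0$, centred at $c_\pm=(\pm1,2)$ and rotated through independent angles. By Taylor's formula, $F_y$ maps the two angular derivatives to
\[
\tfrac32r_0^2\,\nabla^\perp(|\cdot|^{-b})(c_\pm)+O(r_0^3).
\]
These vectors are linearly independent. So for $y$ near $\mathbb T$ there is a unique vector $\xi'$, tangent to $\mathbb T$ at the nearest point, with $F_y\xi'=F_y\xi$. Take $W=\xi'-\xi$, multiplied by a cutoff.

For (b), choose a point of $\mathbb T$ whose triangles are mirror images in the vertical axis. Raise the six points along that axis to their final heights, and then move them horizontally in mirror pairs.
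\end{proof}

\begin{Proposition}\label{line}
Let $T'=\sqrt A\,T$. Then $(\mathrm P_T)$ implies $(\mathrm L_{T'})$, with $O(T'\psi_n(T))$ more levels. The new device contains a link whose length reaches $cT$.
\end{Proposition}

\begin{proof}
Let $g$ be the new command, with $|g|\le r'$. Fix $m$, independent of $n$, with $A^{-m/2}\le T'^{-2}$. Put
\[
S=\frac T{4m+4},\quad L=\frac S2,\quad D=\sqrt\eps\,T,\quad\zeta=\frac1{2\psi_n(L)},\quad M=\Big\lceil\frac{4T'}\zeta\Big\rceil,
\]
and $u_h(t)=\tilde g(t+(M-h)\zeta)$, with $\tilde g$ mollified as in \eqref{moll} at scale $T'$. Our choice of parameters gives
\begin{equation}\label{par}
A(\ell/D)^b=O(\eps),\qquad AD^{1-b}\asymp T^{1-b},\qquad\zeta\ge ck^2,\qquad M\ge T/\zeta\ge cn .
\end{equation}

\step{The hierarchy.} Let $s_0$ be the ultimate leader. For $h=1,\dots,M$ we build a module. It contains one agent $f_h$ of \emph{rank} $0$. Each agent of rank $j<m$ has six \emph{tugs} of its own, of rank $j+1$. It is fast, and it follows its tugs with relative weight $1$ each and the \emph{anchor} $s_{h-1}$ with relative weight $A$. The agents of rank $m$ are outputs of separate devices from $(\mathrm P_T)$.

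We add the mirror image of all these agents and devices in the horizontal axis, with mirrored data. Finally, $s_h$ follows $f_h$ and its mirror image, each with weight $1$. By symmetry, $s_h$ stays on the horizontal axis. Let $w_h$ be its velocity. The depth grows by at most $(m+1)M$.

\step{The commands.} For $0\le j\le m$, let $t_j=T+(3m-3j+1)S$ and $t_j^*=t_0+(j+1)S$. Thus
\[
T<t_m<\dots<t_0<t_0^*<\dots<t_m^*<2T-S .
\]
For $j<m$, set
\begin{gather*}
I_j=[t_{j+1},t_j-2S],\qquad J_j=[t_j-2S,t_j-S],\qquad K_j=[t_j-2S,t_j^*+S/2],\\
O_j=[t_j-\ell,t_j^*+\ell],\qquad\lambda_j(t)=\min\big\{S,\max\{\ell,\,t_j-t,\,t-t_j^*\}\big\}.
\end{gather*}
Note that $\lambda_j=S$ on $I_j\cup J_j$ and $\lambda_j=\ell$ on $O_j$.

We attach a target velocity $U_x$ to each ranked agent $x$. For $f=f_h$ it is
\[
U_f=\chi_{[t_0,t_m^*+\ell]}\,\Big(u_h,\ \operatorname{sat}\frac{L-f^{(2)}}\ell\Big),
\]
where sat is truncation to $[-1,1]$. If $x$ has rank $j$ and tugs $z_1,\dots,z_6$, let $y_l=(z_l-x)/\lambda_j$ and
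\[
U_{z_l}=U_x+\chi_{I_j}\,(Y_l'-\gamma e_1)+\chi_{J_j}\,e_2+B_j\chi_{K_j}W_l(y).
\]
Here $Y'$ is evaluated at $(t-t_{j+1})/S$. The number $\gamma$ is the mean of the horizontal components of the $Y_l'$, with weights $\max\{|y_l|,1/8\}^{-b}$. The constants $B_j$ are chosen in Step 1, independently of the old devices. The targets of rank $m$ are the commands given to the old devices. They are admissible feedbacks.

\step{Plan of the analysis.} We argue by induction on $h$, assuming
\begin{equation}\label{ind}
|w_{h-1}|\le\sqrt\eps\ \text{ for }t\le t_0,\qquad|w_{h-1}|\le r'+1\ \text{ for }t\le4T'.
\end{equation}
No constant will depend on $h$. Inside module $h$ we argue by continuity in time. We assume that, up to the time considered, every agent of rank $j<m$ satisfies
\begin{equation}\label{boot}
\operatorname{dist}(y,\mathbb T)\le2\kappa\ \text{ on }K_j,\qquad x^{(2)}\ge c_0D\ \text{ on }O_j .
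\end{equation}
Steps 1--3 give these bounds with $\kappa$ and $2c_0$, both at the start of these intervals and inside them. Until time $t_m$ all commands vanish, so all new agents have speed $O(\eps)$.

\step{Step 1: steering.} Say that $x$ \emph{obeys} if $v_x=U_x+O(\eps)$. Agents of rank $m$ always obey. Suppose that the tugs of $x$ obey during $[t-\tau-1,t]$. For $t\notin I_j$, formula \eqref{fast} and $F_yW=0$ give
\begin{equation}\label{guide}
v_x=\theta\,\hat w_{h-1}e_1+(1-\theta)\big(U_x+\chi_{J_j}e_2+O(\eps)\big)+O(e^{-n}),
\end{equation}
where $\theta$ is the weight $\tilde p$ of the anchor. We have used $n^2/\ell^2=O(\eps)$. On $I_j$ the horizontal component of \eqref{guide} remains valid, by the choice of $\gamma$, provided that $Y'$ is vertical or all $|y_l|\ge1/8$.

On $O_j$, \eqref{boot} and \eqref{par} give $\theta=O(\eps)$. By descending induction, agents of rank $j$ obey on $O_j$. There their vertical velocities also satisfy \eqref{osc}. Indeed, the anchor has no vertical velocity and all leaders are at distance at least $\ell$, so \eqref{fast} passes this property from one rank to the next.

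On $K_j$, where $\chi_{K_j}=1$,
\[
\lambda_j\dot y_l=B_jW_l(y)+\big[U_x+\chi_{J_j}e_2-v_x-\dot\lambda_jy_l+O(\eps)\big].
\]
By \eqref{ind} and \eqref{guide}, the bracket is bounded for large $n$ by a constant $C_j$ that depends only on $b,m,r'$ and $B_0,\dots,B_{j-1}$. Take $B_j=6C_j/\kappa$. By Lemma \ref{wheel}(a), $\operatorname{dist}(y,\mathbb T)$ then cannot cross $\kappa/2$ upward. The two ramps of $\chi_{K_j}$ occur when $\lambda_j\asymp T$, so they change $y$ by $o(1)$. The first bound in \eqref{boot} is thus recovered once we know that $\operatorname{dist}(y,\mathbb T)=o(1)$ at the start of $K_j$.

\step{Step 2: leaving the anchor.} We prove, by descending induction on $j$, that up to time $t_j$ all agents of rank at most $j$ satisfy
\begin{equation}\label{early}
|v^{(1)}|\le\max\Big\{\sup_{t\le t_0}|w_{h-1}|,\,C\eps\Big\}+O(e^{-n}),\qquad v^{(2)}\ge-C\eps,\qquad|x|=o(T).
\end{equation}
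This is clear for $j=m$. Let $x$ have rank $j<m$. At time $t_{j+1}$, it and its tugs are within $o(T)$ of the origin.

We first check that no rising tug carries $x$ along. Fix a small $\epsilon_1>0$. On $[t_{j+1}+\epsilon_1T,\,t_{j+1}+S/4]$ the tug $z_l$ has vertical velocity $l+O(\eps)$, and the heights of the tugs differ by at least $\epsilon_1T/2$. Let $q_l=z_l^{(2)}-x^{(2)}$. Outside the band $|q_l|\le\epsilon_1T/4$, the weight of $z_l$ relative to the anchor is $O(1/A)$. When $z_l$ is inside its band, the other tugs are outside theirs. Then \eqref{fast}, \eqref{osc} and $1-\tilde p_l\ge c\psi_n(T)$ give $\dot q_l\ge(1-\tilde p_l)/2$. So the band is crossed at most once, and during the crossing
\[
\int\tilde p_l\,dt\le2\int\frac{\tilde p_l}{1-\tilde p_l}\,dq_l\le\frac C{A\psi_n(T)}\int_{-T}^T\psi_n(|q|)\,dq=O(T/A).
\]
Hence $x$ rises by at most $7\epsilon_1T+O(T/A)$ before time $t_{j+1}+S/4$. This rise is $o(T)$, because $\epsilon_1$ is arbitrary.

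On the rest of $I_j$ the tugs have height at least $S/4-o(T)$. So $1-\theta=O(1/A)$, the height of $x$ stays $o(T)$, and $|y_l|\ge1/8$. The horizontal part of \eqref{guide} therefore holds throughout $I_j$, and $x$ satisfies \eqref{early} there. By Lemma \ref{wheel}(b), $|\gamma|\le C|y-Y|$. Gronwall's lemma gives $y=Y+o(1)$ on $I_j$, as required in Step 1.

On $J_j$ the tugs are at distance $\asymp T$ from $x$, so that
\[
\frac{c\,\psi_n(T)}{A\,\psi_n(|x^{(2)}|)}\le1-\theta\le\frac CA .
\]
By \eqref{guide}, $\int_0^{x^{(2)}}\psi_n(|q|)\,dq$ increases by at least $cT\psi_n(T)/A$ while $\chi_{J_j}=1$. The initial height is at least $-C\eps T=-o(D)$. By \eqref{par}, the height at the end of $J_j$ is at least $3c_0D$ for some $c_0>0$, and this defines $c_0$. On $[t_j-S,t_j]$ the vertical speed is $O(\eps)$.

Thus $x$ satisfies \eqref{early} up to $t_j$. Its vertical speed is $o(1)$ on $[t_{j+1}+\epsilon_1T,t_j]$ for every fixed $\epsilon_1$. Agents of lower rank average these velocities and that of the anchor, so they satisfy \eqref{early} too.

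\step{Step 3: loading and release.} On $O_0$ the agent $f$ obeys. Its height rises to $L$, and by time $t_0^*-S/3$ we have
\begin{equation}\label{height}
f^{(2)}=L+O(\eps\ell).
\end{equation}
From time $t_j^*-S/2$ on, all agents of rank at most $j$ have target $U_f$. On $[t_j^*,t_{j+1}^*]$, formula \eqref{guide} for rank $j$ and repeated use of \eqref{fast} show that each of them satisfies
\begin{equation}\label{release}
v=\theta\,\hat w_{h-1}e_1+(1-\theta)\big(U_f+O(\eps)\big)+O(e^{-n})
\end{equation}
for some $\theta\in[0,1]$. By the sign of $U_f^{(2)}$, the estimate \eqref{height} persists until $t_m^*$. In particular $U_f^{(2)}=O(\eps)$ on $[t_0^*,t_m^*]$.

We can now recover the second bound in \eqref{boot}, by increasing rank. It holds for $f$. A tug of an agent $x$ of rank $j$, unless it has rank $m$, has height at least $3c_0D-o(D)$ from the end of $J_{j+1}$ to the end of $I_j$. On $K_j$ it is at least $\lambda_j$ above $x$. The height of $x$ is at least $-C\eps T$ on $J_j$, where $\lambda_j=S$, and at least $2c_0D$ afterwards. From the end of $K_j$ until $t_m^*$, both agents have vertical speed $O(\eps)$.

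At the end of $K_j$ the tugs are at least $S/2$ above $x$. After time $t_m^*+\ell$ the commands of the old devices vanish. All vertical speeds are then $O(\eps)$ again, after a time $O(1)$. Since $\ell+\eps T'=o(T)$, every tug stays at least $S/3$ above its agent until time $4T'$. All distances are $O(T')$, so the tugs have total relative weight $O(A^{b/2-1})=O(A^{-1/2})$. Applying \eqref{fast} $m$ times, we get
\begin{equation}\label{sealed}
v_f=\hat w_{h-1}e_1+O(T'^{-2})\qquad\text{on }[t_m^*,4T'] .
\end{equation}
Hence \eqref{height} holds until $4T'$.

\step{Step 4: transmission.} The velocity $w_h$ solves \eqref{link} with $u=v_f^{(1)}$ and $\phi=2\psi_n(|f-s_h|)$. Write this equation as $\dot w_h=a_h(\bar w_h-w_h)$, where $\bar w_h$ is an average of recent values of $v_f^{(1)}$.

By Lemma \ref{parts}, the horizontal distance between $f$ and $s_h$ is $O(T'/n)=O(\eps\ell)$ until $4T'$. With \eqref{height}, this gives
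\[
a_h\zeta=1+O(\eps/k)\qquad\text{on }[t_0^*-S/4,4T'] .
\]
By \eqref{moll} and \eqref{par}, on the same interval
\[
u_{h-1}-u_h=O(\eps),\qquad u_{h-1}-u_h-\frac{\dot u_h}{a_h}=O\Big(\frac\eps M+\frac{k^2}{\eps M^2}\Big)=O\Big(\frac\eps M\Big),\qquad\dot u_h=O\Big(\frac\eps M\Big).
\]
Let $e_h$ be the supremum of $|w_h-u_h|$ on $[t_0^*-S/8,4T']$. Then $e_0=0$. Since $f$ obeys on $O_0$ and $S/\zeta\ge cn$, we have $w_h=u_h+O(\eps)$ on $[t_0^*-S/8,t_0^*]$. Later, \eqref{release} and \eqref{sealed} give $|\bar w_h-u_{h-1}|\le\max\{e_{h-1},C\eps\}+C\eps/M$. Therefore
\[
e_h\le\max\{e_{h-1},C\eps\}+C\eps/M,
\]
and $e_h=O(\eps)$ for all $h\le M$. In the same way, \eqref{early} gives $\sup_{t\le t_0}|w_h|\le C\eps+CMe^{-n}$. On $[t_0,t_0^*]$ we have $|w_h|\le r'+O(\eps)$, because $f$ obeys. This proves \eqref{ind} for $h$ and closes the induction.

The output is $s_M$. Since $u_M=\tilde g$ vanishes until $2T$, we have $w_M=g+O(\eps)$ up to time $4T'$. Near that time all new agents have speed $O(\eps)$, and Proposition \ref{max} extends the estimate to all later times. Finally, on $[T'/4,4T']$,
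\[
\dot w_M=O(\eps/\zeta)=O\big(\eps A^{b/2}\psi_n(T')\big)=o\big(\eps^{1-b}\psi_n(T')\big).
\]
The link from $s_h$ to $f_h$ reaches length $\asymp T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{imitate}]
Fix $P\ge1$ and let $T=T_P$. Start from Lemma \ref{base} and apply Proposition \ref{line} and Lemma \ref{mix} alternately. We obtain $(\mathrm P_T)$ with depth
\[
O\big(n^{3/2}+\sqrt A\,n^bT^{1-b}\big)=o(n^2T^{1-b}).
\]
Tune this device to the command $g(t/T)$, remove the weights and return to the original units. With $\nu=1/n$, all speeds are $O(\nu)$, the output satisfies $v/\nu=g(t/T)+O(\eps)$, and $\cR\ge T/n^2$.

Now $T=n^{\omega+o(1)}$, where $\omega\to\infty$ as $P\to\infty$. Given $H$, choose the largest $n$ with $n^2T^{1-b}\le H$. Then $n=H^{1/(2+\omega(1-b))+o(1)}$. The bounds on $T$, $\nu$ and $\cR$ follow by taking $P$ large. For large $H$ the data satisfy \eqref{data}. The last assertion follows from \eqref{general} and $\cR\le3+2\rho\cT$.
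\end{proof}

\begin{Remark}{\rm
Several cases remain open. For trees we do not claim that Theorem \ref{upper} is sharp when $\beta<1/2$, or when $\beta=1/2$ and $\rho\le K$. For general hierarchies with $\beta=1/2$, $d\ge2$ and $\rho>K$, we only know that the worst flocking time lies between $e^{c\sqrt H}$ and $e^{CH}$. In Theorem \ref{imitate} the number of leaders of an agent grows with $H$, and we do not know the exponent when this number is bounded.
}\end{Remark}

\end{document}
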